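# When Is Regression an Agnostic PAC Learner? A Characterization for Convex Losses and the Exact Ratio of Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression under the absolute loss is an agnostic PAC learner whenever its features approximate the concept class. Heidari and Szpankowski (2023) asked whether the same holds for the square loss. They obtained a positive answer for juntas by fitting a complete table on each subset of coordinates, and error $2\,\mathrm{opt}+\epsilon$ in general.

We answer the question for regression on a fixed feature space, for every concept class and every calibrated convex loss. Call two inputs equivalent if no concept separates them. The number of features that least squares needs to be an agnostic learner is **exactly** the number of equivalence classes. No feature map saves even one dimension over a lookup table. The same is true of logistic regression and, up to a constant factor, of every loss that is not of hinge type. For hinge-type losses the answer is the approximate rank of the class. Competing with the best of $d$ binary features thus takes at most $d+1$ dimensions under the absolute loss and $2^d$ under the square loss.

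We also find how much least squares loses. With a fitted threshold it achieves $\frac54\mathrm{opt}+\epsilon$ whenever its features approximate the class. The constant $\frac54$ is optimal, even after adding $2^{o(d)}$ arbitrary features.

## I. Introduction

A classifier is usually trained by fitting a real-valued score under a convex loss and then thresholding it. Under the absolute loss this substitution is harmless. If the features approximate every concept, the resulting error is at most $\mathrm{opt}+\epsilon$ under every distribution (Kalai et al., 2008). The square loss is cheaper to minimize, but its known distribution-free guarantees multiply $\mathrm{opt}$ by a constant.

Heidari and Szpankowski (2023) asked whether that constant can be removed, a question they trace to the low-degree algorithm of Linial et al. (1993). They removed it for $k$-juntas by running one regression for each set of $k$ coordinates. Polynomials in those coordinates include every function of them, so each fit is a table of conditional means.

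A counterexample for one choice of features does not settle the general question, because richer features might repair it and a large enough table always does. What matters is how many features a given loss needs for a given class. This paper determines that number.

### A. Summary of the Contributions

**The number of features.** The *atoms* of a class $\mathcal C$ are the maximal sets of inputs on which all its concepts are constant. A margin loss is of *hinge type* if it is affine on some interval $[-s,s]$ and attains its minimum at $s$. The hinge and absolute losses are of this type. No calibrated loss that is differentiable everywhere is.

**Theorem 1 (abbreviated).** *Fix a calibrated convex loss and a small excess error. The least number of features with which regression agnostically learns $\mathcal C$ is*

- *exactly the number of atoms, for the square, logistic and exponential losses;*
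- *within a constant factor of the number of atoms, for every loss not of hinge type;*
- *the approximate rank of $\mathcal C$, up to a change of accuracy, for losses of hinge type.*

In the first case the lower bound holds even if the Bayes classifier belongs to $\mathcal C$ and the noise rate is bounded away from $1/2$. Table I lists some consequences.

**Table I.** Features needed by a single regression at a small fixed excess error.

| Class | Absolute or hinge loss (at most) | Square or logistic loss (exactly) |
|---|---|---|
| Functions of $k$ fixed coordinates | $2^k$ | $2^k$ |
| Dictators $x_1,\dots,x_d$ | $d+1$ | $2^d$ |
| $k$-juntas, $k\ge1$ | $\sum_{i\le k}\binom di$ | $2^d$ |
| Conjunctions | $2^{\tilde O(\sqrt d)}$ | $2^d$ |
| Point functions on $m$ points | $O(\log m)$ | $m$ |

**The ratio of least squares.** Our second result measures the error of least squares when its features only approximate the class.

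**Theorems 2 and 3 (abbreviated).** *Least squares with a fitted threshold has error $\frac54\mathrm{opt}+\epsilon$ whenever its features approximate the class in $\mathcal L_2$. No space of dimension $2^{o(d)}$ that contains the dictators gives a smaller constant for the class of dictators.*

The lower bound also applies to model selection and kernels, provided that the selected score matches linear regression in square loss.

### B. Related Works

**Guarantees for least squares.** The classical analysis gives $8\,\mathrm{opt}$ (see Kalai et al., 2008). Randomized rounding gives $2\,\mathrm{opt}$ (Blum et al., 1994; Jackson, 2006). Heidari and Szpankowski obtain $2\,\mathrm{opt}$ with a deterministic threshold. Theorem 2 concerns their algorithm and uses their triangular distribution of thresholds. The improvement comes from using the normal equations in place of a comparison of square losses.

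**Surrogate losses.** Every calibrated loss is consistent when all scores are available (Zhang, 2004; Bartlett et al., 2006). Convex losses can fail over linear scores (Long and Servedio, 2010), and the hinge loss is essentially the best in margin-based guarantees (Ben-David et al., 2012). These negative results fix the features. Our hard instances resemble that of Long and Servedio, in which one group of examples pulls the fit away from another.

Nguyen et al. (2009) characterize the losses that rank quantizers as the 0-1 loss does. Casacuberta et al. (2025) show that a residual uncorrelated with the class need not yield even weak agnostic learning.

**Lower bounds for all features.** Klivans and Sherstov (2010) use approximate rank to limit regression. Daniely et al. (2014) bound the ratio of kernel and feature methods for margin halfspaces. Those bounds also apply to the absolute or hinge loss, whereas ours separate these losses from all others.

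## II. Formulations and Main Results

**Model.** Let $\mathcal X$ be a finite set and $\mathcal C$ a nonempty class of functions $\mathcal X\to\{-1,1\}$. For a distribution $D$ on $\mathcal X\times\{-1,1\}$, let $\mathcal L_D$ be the 0-1 loss and $\mathrm{opt}=\min_{c\in\mathcal C}\mathcal L_D(c)$.

A *feature space* is a linear space $V$ of real functions on $\mathcal X$ that contains the constants. A *loss* is a convex function $\phi:\mathbb R\to[0,\infty)$ that is differentiable at $0$ with $\phi'(0)<0$. For convex functions this condition is equivalent to calibration (Bartlett et al., 2006). Least squares corresponds to $\phi(u)=(1-u)^2$.

> **Algorithm 1: Regression with a fitted threshold**
>
> **Input:** samples $(x(i),y(i))_{i=1}^n$, a feature space $V$, a loss $\phi$.
> 1. Find $\hat g\in V$ minimizing $\sum_i\phi\big(y(i)\hat g(x(i))\big)$.
> 2. Find $\theta$ minimizing the empirical 0-1 loss of $\mathrm{sign}[\hat g-\theta]$.
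> 3. Return $\mathrm{sign}[\hat g-\theta]$.

**Notation.** We set $\mathrm{sign}[0]=1$ and write
$$R_D(g)=\mathbb E_D\,\phi(Yg(X)),\qquad \mathcal T_D(g)=\min_{\theta\in\mathbb R}\mathcal L_D(\mathrm{sign}[g-\theta]).$$
Call $V$ *$\epsilon$-sufficient* if $\limsup_i\mathcal T_D(g_i)\le\mathrm{opt}+\epsilon$ for every $D$ and every sequence $g_i\in V$ with $R_D(g_i)\to\inf_VR_D$. This definition grants the algorithm unlimited data and the best threshold. Let $N_\phi(\mathcal C,\epsilon)$ be the least dimension of an $\epsilon$-sufficient space.

We write $\mathrm{at}(\mathcal C)$ for the number of atoms. The approximate rank $\mathrm{rank}_\delta(\mathcal C)$ is the least dimension of a linear space within uniform distance $\delta$ of every concept.

### A. Warm-Up

Take $V=\mathrm{span}\{1,x_1,x_2\}$ and $g=(2x_1-3x_2-3)/10$, with the following distribution.

| $(x_1,x_2)$ | $(1,1)$ | $(-1,1)$ | $(1,-1)$ | $(-1,-1)$ |
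|---|---|---|---|---|
| Probability | $1/36$ | $7/36$ | $14/36$ | $14/36$ |
| $\mathbb E[Y\mid x]$ | $1$ | $-1$ | $0.1$ | $-0.1$ |
| $g(x)$ | $-0.4$ | $-0.8$ | $0.2$ | $-0.2$ |

Probability times residual is proportional to $x_1x_2$, which is orthogonal to $V$. Hence $g$ is the least-squares fit. The Bayes classifier is $x_1\in V$, yet $g$ ranks the positive point $(1,1)$ below the negative point $(-1,-1)$. Every threshold therefore has excess error at least $1/36$.

The square loss tries to fit the confidence of each label as well as its sign. A linear dependency among the features turns a difference in confidence into an error of ranking. We will show that every dependency among atoms can be exploited.

### B. The Number of Features

Two numbers describe the loss:
$$s_0=\sup\{s\ge0:\phi\text{ is affine on }[-s,s]\},\qquad s_1=\text{the smallest minimizer of }\phi,$$
with $s_1=\infty$ if there is no minimizer. Then $s_0$ is finite, $s_1>0$ and $s_0\le s_1$. Hinge type means $s_0=s_1$.

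**Theorem 1.** *For every loss $\phi$ there are constants $\epsilon_\phi,M_\phi>0$ such that the following holds for every class $\mathcal C$ and every $0\le\epsilon<\epsilon_\phi$.*

1. *If $s_0=0$, then $N_\phi(\mathcal C,\epsilon)=\mathrm{at}(\mathcal C)$.*
2. *If $0<s_0<s_1$, then $\mathrm{at}(\mathcal C)/M_\phi\le N_\phi(\mathcal C,\epsilon)\le\mathrm{at}(\mathcal C)$.*
3. *If $s_0=s_1$, then $\mathrm{rank}_{2\epsilon}(\mathcal C)\le N_\phi(\mathcal C,\epsilon)\le\mathrm{rank}_{\epsilon/M_\phi}(\mathcal C)+1$.*

Part 1 covers the square, logistic, exponential and squared hinge losses. Part 2 covers smooth losses with a linear piece around zero, such as those of Mohri and Zhong (2026). For strictly convex losses, the lower bound applies to Algorithm 1 however it breaks ties (Remark 1).

### C. The Ratio of Least Squares

**Theorem 2.** *Let $\dim V=N$, and let $\hat f$ be the output of Algorithm 1 with the square loss. For every $D$, every $c:\mathcal X\to\{-1,1\}$ and every $p\in V$,*
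$$\mathbb E\,\mathcal L_D(\hat f)\le\frac54\mathcal L_D(c)+\frac12\|c-p\|_{2,D}+O\big(\sqrt{N/n}\big).$$

The proof does not use finiteness of $\mathcal X$. It therefore applies to polynomial regression over $\mathbb R^d$ as well.

**Theorem 3.** *For every $\gamma\in(0,1/4)$ there are $\beta,\zeta>0$ such that the following holds for all large $d$. Let $\mathcal C$ be a class on $\{-1,1\}^d$ containing the dictator $x_1$. Let $W$ be a feature space of dimension at most $2^{\zeta d}$, and $\mathcal H$ a reproducing kernel Hilbert space with $K(x,x)\le1$.*

*There is a distribution $D$ with this property. If $h=h_1+h_2$ with $h_1\in W$ and $\|h_2\|_{\mathcal H}\le2^{\zeta d}$, and*
$$\mathbb E_D(Y-h(X))^2\le\min_{v\in\mathbb R^d}\mathbb E_D(Y-\langle v,X\rangle)^2+\beta,$$
*then $\mathcal T_D(h)\ge(\frac54-\gamma)\,\mathrm{opt}+\beta$.*

One distribution thus defeats least squares on all subspaces of $W$ that contain the linear functions. In particular, for $k\ge1$, polynomial regression of any degree between $k$ and $o(d)$ has worst-case ratio $\frac54-o(1)$ for $k$-juntas.

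## III. Main Technical Results

### A. From Linear Dependencies to Hard Distributions

A *dependency* of $V$ is a pair $(S,a)$, with $S\subseteq\mathcal X$, $a\in\mathbb R^S$ and $\|a\|_1=1$, such that
$$V|_S=\Big\{g\in\mathbb R^S:\sum_{x\in S}a_xg(x)=0\Big\}.$$
Some entries of $a$ may vanish, and $(S,-a)$ is also a dependency. The *weight* of a subset of $S$ is the sum of $|a_x|$ over it. Since $V$ contains the constants, the two *sides* $\{a_x>0\}$ and $\{a_x<0\}$ each have weight $1/2$.

Given a concept $c$, call $x$ *aligned* if $a_xc(x)>0$ and *opposed* if $a_xc(x)<0$. Say that $V$ *fails by* $\epsilon$ if $\mathcal T_D(g)\ge\mathrm{opt}+\epsilon$ for some $D$ and some minimizer $g$ of $R_D$ over $V$.

We will choose a bad score first and then build a distribution for which it is optimal. Let $w=-\phi'_+$, where $\phi'_+$ is the right derivative. The function $w$ is nonincreasing, continuous at $0$ and positive below $s_1$. Define
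$$F(u,\eta)=(1-\eta)w(u)-\eta\,w(-u).$$

**Lemma 1.** *Let $a\in\mathbb R^S$ be nonzero and orthogonal to $V|_S$. Let $g\in V$ and $f:S\to\{-1,1\}$. Suppose that masses $\mu_x\ge0$ and noise rates $\eta_x\in[0,1]$ satisfy*
$$\mu_xF\big(f(x)g(x),\eta_x\big)=a_xf(x)\qquad(x\in S).\tag{1}$$
*Let $D$ draw $x$ with probability proportional to $\mu_x$ and flip the label $f(x)$ with probability $\eta_x$. Then $g$ minimizes $R_D$ over $V$.*

*Proof.* By (1), $-a$ is a subgradient at $g$ of the convex function $(\sum_x\mu_x)R_D$ on $\mathbb R^S$. It is orthogonal to $h-g$ for every $h\in V$. ∎

**Lemma 2.** *Fix $s_0<t<T<s_1$. There is $\kappa>0$, depending only on $\phi,t,T$, with the following property. Let $(S,a)$ be a dependency and $c\in\mathcal C$. Let $Z$ be a set of aligned points, of weight $z>0$, on which $c$ is constant. Let $p\in S$ have the opposite value of $c$.*

*Write $B$ for the weight of the opposed points and $\rho$ for the weight of the aligned points outside $Z\cup\{p\}$. If*
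$$t(B+2z)\le T\rho,\tag{2}$$
*then $V$ fails by $\kappa z$.*

*Proof.* Since $\phi$ is not affine on $[-t,t]$, we have $w(-t)>w(t)$. Hence $F(t,\bar\eta)<0$ for some $\bar\eta<1/2$. Put $b=\min\{w(T),-F(t,\bar\eta)\}>0$. Every number in $[-b,b]$ equals $F(t,\eta)$ for some $\eta\in[0,\bar\eta]$.

Let
$$u=\frac{t\big(B+2z-\max\{a_pc(p),0\}\big)}{\rho},$$
so that $u\le T$ by (2). Assign margins $c(x)g(x)$, masses and noise rates as follows.

| Points | Margin | Mass | Noise rate |
|---|---|---|---|
| $Z$ | $-2t$ | $\lvert a_x\rvert/w(-2t)$ | $0$ |
| aligned, outside $Z\cup\{p\}$ | $u$ | $\lvert a_x\rvert/w(u)$ | $0$ |
| $p$ | $t$ | $1/b$ | $F(t,\eta_p)=b\,a_pc(p)$ |
| all others | $t$ | $\lvert a_x\rvert/b$ | $F(t,\eta_x)=-b$ |

The choice of $u$ gives $\sum_xa_xg(x)=0$, so $g$ extends to a member of $V$. Equation (1) holds with $f=c$, so $g$ is a minimizer. The total mass is at most $2/b$. All noise rates are at most $\bar\eta$, so $c$ is the Bayes classifier.

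Suppose $c=1$ on $Z$; the other case is symmetric. Then $g=-2t$ on $Z$, while $g(p)=-t$ and $c(p)=-1$. Every threshold disagrees with $c$ either at $p$ or on all of $Z$. Its excess error is at least
$$\frac b2\min\Big\{\frac z{w(-2t)},\frac{1-2\bar\eta}b\Big\}.$$
Since $z\le1$, this is at least $\kappa z$ for a suitable $\kappa$. ∎

**Lemma 3.** *If a dependency has opposed weight at most $1/5$ for some $c\in\mathcal C$, then $V$ fails by $1/25$.*

*Proof.* Use the noiseless labels $f(x)=\mathrm{sign}[a_x]$ on the support of $a$.

If the support has two points, all functions in $V$ agree on them and neither point is opposed. Under the uniform distribution on these points, $g=0$ is a minimizer, $\mathcal T_D(g)=1/2$ and $\mathcal L_D(c)=0$.

Otherwise one side has at least two points, so some $r$ has $0<|a_r|\le1/4$. Give $r$ the margin $f(r)g(r)=\delta(1-|a_r|)/|a_r|$, and give the rest of the support the margin $-\delta$. Then $\sum_xa_xg(x)=0$. For small $\delta>0$, the masses $\mu_x=|a_x|/w(f(x)g(x))$ make $g$ a minimizer by Lemma 1.

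Apart from $r$, every positive point is ranked below every negative point. So every threshold errs on a set of weight at least $1/4$, whereas $c$ errs on weight at most $1/5$. As $\delta\to0$, the normalized masses tend to $|a_x|$, and the lemma follows. ∎

**Remark 1.** Both lemmas derive the error from strict inequalities between values of $g$, or from an equality valid throughout $V$. Their conclusions therefore hold for every member of $V$ close enough to $g$ on the support of $D$. If $\phi$ is strictly convex, $g$ is the unique minimizer on that support. By convexity and the law of large numbers, the empirical minimizers converge to it almost surely. Algorithm 1 then fails for all large $n$.

### B. Proof of Theorem 1, Part 1

Let $V$ consist of all functions that are constant on atoms. By calibration (Bartlett et al., 2006), the error of the signs of any minimizing sequence tends to the least error of a classifier constant on atoms. This is at most $\mathrm{opt}$. Hence $N_\phi(\mathcal C,\epsilon)\le\mathrm{at}(\mathcal C)$ for every loss.

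For the lower bound, let $s_0=0$ and $\dim V<\mathrm{at}(\mathcal C)$. Fix $T\in(0,s_1)$ and $t=T/16$. Since $B+2z\le2$, condition (2) holds whenever $\rho\ge1/8$.

Choose one point from each atom. The evaluation functionals at these points are linearly dependent on $V$, and a minimal dependent subset gives a dependency $(S,a)$ with no zero entry.

Take a heaviest point of each side and a concept $c$ separating the two. After possibly negating $a$, both points are aligned. Let $A_+$ and $A_-$ be the aligned points of the positive and negative sides, so that $c=\pm1$ on $A_\pm$.

**Case 1: one of $A_\pm$ has weight below $1/8$.** By symmetry, suppose it is $A_+$. It contains a heaviest point $p$ of the positive side, so every point of that side has weight below $1/8$. The rest of the side has $c=-1$ and weight above $3/8$. Choose a subset $Z$ of it with weight in $[1/8,1/4)$.

Now negate $a$. The point $p$ becomes opposed, while $Z$ and further points of total weight above $1/8$ become aligned. By Lemma 2, $V$ fails by $\kappa/8$.

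**Case 2: both have weight at least $1/8$, and some point $p$ is opposed.** Let $Z$ be the set $A_\pm$ on which $c=-c(p)$. The other set gives $\rho\ge1/8$. By Lemma 2, $V$ fails by $\kappa/8$.

**Case 3: no point is opposed.** By Lemma 3, $V$ fails by $1/25$.

Part 1 follows with $\epsilon_\phi=\min\{\kappa/8,1/25\}$. In all three cases the labels are those of $c$, with noise rate at most $\bar\eta<1/2$. ∎

### C. Proof of Theorem 2

Let $\theta$ have density $1-|t|$ on $[-1,1]$. An example with margin $u=yg(x)$ is misclassified by $\mathrm{sign}[g-\theta]$ with probability $\ell(u)=\mathbb P(\theta>u)$. This equals $1$ below $-1$, then $\frac12-u-\frac12u^2$ on $[-1,0]$, then $\frac12(1-u)^2$ on $[0,1]$, and $0$ above $1$. We claim that
$$\ell(u)\le\frac54\,\mathbb 1\{v=-1\}+\frac12(1-u)(v-u)\qquad(u\in\mathbb R,\ v=\pm1).\tag{3}$$

For $v=1$, the right side is $\frac12(1-u)^2$, which exceeds $\ell(u)$ by $u^2$ on $[-1,0]$. For $v=-1$, it is $\frac34+\frac12u^2$, which exceeds $\ell(u)$ by $(u+\frac12)^2$ on $[-1,0]$. Outside this interval both inequalities are immediate.

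Average (3) over the empirical distribution $\hat D$, with $u=y\hat g(x)$ and $v=yc(x)$. The fitted threshold is at least as good as the random one, so
$$\mathcal L_{\hat D}(\hat f)\le\frac54\mathcal L_{\hat D}(c)+\frac12\langle Y-\hat g,\;c-\hat g\rangle_{\hat D}.$$
The residual $Y-\hat g$ is orthogonal to $V$ and has norm at most $1$. The inner product therefore equals $\langle Y-\hat g,c-p\rangle_{\hat D}\le\|c-p\|_{2,\hat D}$.

Take expectations and apply Jensen's inequality. Thresholds of members of $V$ have VC dimension at most $N$, so uniform convergence contributes $O(\sqrt{N/n})$. ∎

### D. Proof of Theorem 3

The equality cases of (3) suggest a hard instance with three groups. These are clean points of margin near $1$, points with random labels and score near $\pm\frac12$, and clean points of margin just below $0$. We realize these margins with a linear score and hide its residual from $W$ and $\mathcal H$. We use the following form of Auerbach's lemma.

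**Fact 1.** *For an $N$-dimensional space $V$ of functions on a finite set, there are a set $I$ of $N$ points and functions $\alpha_v\in V$, $v\in I$, with $|\alpha_v|\le1$ and $h=\sum_{v\in I}h(v)\alpha_v$ for all $h\in V$.*

To see this, choose $I$ to maximize the absolute determinant of the evaluation matrix and apply Cramer's rule.

Let $m$ be the largest even number with $2m+1\le d$, and fix $m$ disjoint pairs of coordinates other than $1$. Select a coordinate $\pi(i)$ from the $i$th pair and a sign $\omega_i$. Put
$$z_i=\omega_ix_{\pi(i)},\qquad \Sigma(x)=\frac12\sum_{i=1}^mz_i.$$
The *level* of $x$ is the integer $x_1\Sigma(x)-1$. Let $U_j$ be the uniform distribution on level $j$. Under $U_j$, the coordinate $x_1$ is unbiased.

For an integer $M\ge6$, let $r=\lfloor m/(4M)\rfloor$. Call the levels $\pm M,\pm3M,\dots,\pm(2r-1)M$ *outer*. The next lemma is proved in Appendix A.

**Lemma 4.** *There are nonzero numbers $\psi_j$, indexed by $0,\pm1$ and the outer levels, with*
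$$\psi_0=-2,\qquad|\psi_{\pm1}-1|\le2/M^2,\qquad\sum_{j\text{ outer}}|j\psi_j|\le5/M,$$
*such that $\nu(h)=\sum_j\psi_j\mathbb E_{U_j}[x_1h(x)]$ satisfies*
$$\mathbb E_{\pi,\omega}\,\nu(h)^2\le50\cdot4^{-r}\|h\|_{2,\mathrm{unif}}^2$$
*for every fixed $h$, where $\pi$ and $\omega$ are uniformly random.*

We will choose $\delta\le1/8$ depending on $\gamma$, and then $M$ depending on $\delta$. Set $\zeta=1/(30M)$ and $\beta=\min\{\delta/M,\gamma\delta/2\}$. Constants in $O(\cdot)$ below are absolute, and $o(1)$ refers to $d\to\infty$.

**Choosing the hidden coordinates.** Enlarge $W$ to contain the linear functions. For large $d$, its dimension $N$ is at most $4^{\zeta d}$. Take $I$ and $\alpha_v$ from Fact 1 for $W$, and an orthonormal basis $(e_i)$ of $\mathcal H$. Since $\sum_ie_i(x)^2=K(x,x)\le1$, Lemma 4 lets us fix $\pi,\omega$ so that
$$\sum_{v\in I}\nu(\alpha_v)^2+\sum_i\nu(e_i)^2\le100N4^{-r}.\tag{4}$$

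**The distribution.** Let $g=\Sigma/2-\delta x_1$. This function is linear, and $x_1g(x)=(j+1)/2-\delta$ on level $j$. Let $\mu$ be the sum of the following components, and let $D$ be its normalization.

| Input | Mass | Label |
|---|---|---|
| $U_{-1}$ | $1/(1+\delta)$ | $x_1$ |
| $U_0$ | $4/(1-2\delta)$ | a fair coin |
| $U_1$ | $1/\delta$ | $x_1$ |
| $U_j$, $j$ outer | $\lvert\psi_j/j\rvert$ | $x_1$ |
| each point of $I$ | $1/(MNd^2)$ | $x_1$ |

The total mass is at most $2/\delta$.

**The residual is almost invisible.** Let $f$ be any function of $x$. The first three components contribute
$$\mathbb E_{U_{-1}}[x_1f]-2\mathbb E_{U_0}[x_1f]+\mathbb E_{U_1}[x_1f]$$
to $\langle Y-g,f\rangle_\mu$. By Cauchy–Schwarz, this differs from $\nu(f)$ by at most
$$\Big(2\sum_{j=\pm1}(\psi_j-1)^2+\sum_{j\text{ outer}}|j\psi_j|\Big)^{1/2}\|f\|_{2,\mu}.$$
We have $|Y-g|\le|j|$ on outer level $j$, and $|Y-g|\le d$ on $I$. The integral of $(Y-g)^2$ over these remaining components is thus at most $6/M$. Consequently,
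$$|\langle Y-g,f\rangle_\mu|\le|\nu(f)|+O(M^{-1/2})\|f\|_{2,\mu}.\tag{5}$$

Now let $h$ be as in the theorem. Write $f=h-g=f_1+h_2$, where $f_1=h_1-g\in W$. Since $|h_2|\le2^{\zeta d}$ pointwise,
$$\sum_{v\in I}f_1(v)^2\le2MNd^2\|f\|_{2,\mu}^2+2N4^{\zeta d}.$$
Expand $f_1$ in the $\alpha_v$ and $h_2$ in the $e_i$. By (4) and Cauchy–Schwarz,
$$|\nu(f)|\le O\big(\sqrt M\,d\,N\,2^{\zeta d-r}\big)(1+\|f\|_{2,\mu})=o(1)(1+\|f\|_{2,\mu}).$$
The last step uses $N2^{\zeta d}\le2^{d/(10M)}$ and $r\ge d/(9M)$ for large $d$.

Because $g$ is linear, the hypothesis on the square loss of $h$ gives
$$\|f\|_{2,\mu}^2\le2\langle Y-g,f\rangle_\mu+2\beta/\delta.$$
Together with (5), this yields $\|h-g\|_{2,\mu}^2=O(1/M)$.

**The error.** On level $-1$ we have $x_1g=-\delta$. The points of that component with $x_1h\ge0$ therefore have mass $O(1/(M\delta^2))$. Choose $M$ to make this at most $\delta$.

Among the other points of the component, positive examples have $h<0$ and negative examples have $h>0$. Every threshold errs on all of one of these two groups. It also errs on half of the component $U_0$. Its error under $\mu$ is thus at least
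$$\frac2{1-2\delta}+\frac1{2(1+\delta)}-\delta.$$
The dictator $x_1$ has error $2/(1-2\delta)$ under $\mu$. As $\delta\to0$, these two quantities tend to $5/2$ and $2$. Choose $\delta$ so that the first exceeds $\frac54-\gamma$ times the second by at least $\gamma$. Dividing by the total mass proves the theorem. ∎

## IV. Losses with a Linear Piece

### A. Proof of Theorem 1, Part 2

When $s_0>0$, we cannot make $t/T$ arbitrarily small. Lemma 2 then requires a dependency with some small weights. Fix $s_0<t<T<s_1$ and put $\tau=(T-t)/(18T)$. Call a point of a dependency *light* if its weight is at most $\tau$.

**Lemma 5.** *Let $(S,a)$ be a dependency, and let $c\in\mathcal C$ satisfy $\sum_xa_xc(x)\ge-2\tau$. Suppose $c$ is nonconstant on the light points, and the aligned light points have weight at least $q>0$. Then $V$ fails by $\kappa\min\{q/2,\tau\}$.*

*Proof.* For one value of $c$, the aligned light points with that value have weight at least $q/2$. Choose a subset $Z$ of them with weight between $\min\{q/2,\tau\}$ and $2\tau$. Let $p$ be a light point with the other value. Then $B\le\frac12+\tau$ and $\rho\ge\frac12-4\tau$, so
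$$t(B+2z)\le t/2+5T\tau=T/2-4T\tau\le T\rho.$$
Apply Lemma 2. ∎

The next lemma, proved in Appendix B, supplies a suitable dependency when there are many more atoms than features.

**Lemma 6.** *For $\tau,\sigma\in(0,1)$ and an integer $L\ge3$, there is $M$ such that the following holds. Any family of more than $MN$ vectors in $[-1,1]^N$, each of $1$-norm at most $1/\tau$, contains one of these configurations:*

- *(a) three members with pairwise uniform distance at most $\sigma$;*
- *(b) members $\alpha^1,\dots,\alpha^L$ for which, on some set $P$ of $L-1$ coordinates, the solutions of $\sum_i\lambda_i\alpha^i|_P=0$ form a line spanned by a vector with $|\lambda_i-(-1)^i|\le1/2$.*

Restrict $V$ to one representative of each atom, and let $N$ be the dimension of the restriction. Take $I$ from Fact 1 and write $\alpha(x)=(\alpha_v(x))_{v\in I}$. For $x\notin I$, define
$$\Delta_x=\mathbf 1_x-\sum_{v\in I}\alpha_v(x)\mathbf 1_v.$$
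These vectors form a basis of the orthogonal complement of $V$. Also $\sum_v\alpha_v(x)=1$, because $V$ contains the constants.

Set $\sigma=\tau^2/3$ and $L=\lceil3/\tau\rceil$, and take $M$ from Lemma 6. Assuming $\mathrm{at}(\mathcal C)>(M+1)N$, we show that $V$ fails by a constant depending only on $\phi$.

**Case 1: some $x\notin I$ has $\|\alpha(x)\|_1>1/\tau$ or $\|\alpha(x)\|_\infty<\tau$.** Normalizing $\Delta_x$ gives a dependency on $I\cup\{x\}$. Every point of $I$ is light, and $I$ has weight at least $1/2$. In particular $N\ge2$, so some concept $c$ is nonconstant on $I$.

Orient $a$ so that $\sum a_vc(v)\ge0$, with the sum over all of $I\cup\{x\}$. If the aligned points of $I$ have weight at least $\tau$, apply Lemma 5. Otherwise negate $a$. The aligned points of $I$ now have weight at least $\frac12-\tau$, so the sum is at least $-2\tau$ and Lemma 5 again applies.

If Case 1 does not occur, Lemma 6 applies to the vectors $\alpha(x)$ with $x\notin I$.

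**Case 2: configuration (a) occurs.** One of the three points has a coordinate $v_0$ of magnitude at least $\tau$, so all three have magnitude at least $\tau/2$ there. If $N\ge3$, choose $c$ nonconstant on $I\setminus\{v_0\}$, and choose two of the three points, $x$ and $x'$, with $c(x)=c(x')$. If $N\le2$, choose any two.

Put $\lambda=\alpha_{v_0}(x')/\alpha_{v_0}(x)$. The vector
$$\lambda\Delta_x-\Delta_{x'}=\lambda\mathbf 1_x-\mathbf 1_{x'}+e,\qquad e=\alpha(x')-\lambda\alpha(x),$$
vanishes at $v_0$, and it is the only such combination up to scale. After normalization it is a dependency on $(I\setminus\{v_0\})\cup\{x,x'\}$. Moreover $|\lambda-1|\le2\sigma/\tau\le\tau$ and $\|e\|_\infty\le3\sigma/\tau=\tau$.

Suppose first that $\|e\|_1\le1/4$, as is automatic when $N\le2$. Use a concept separating $x$ and $x'$, and orient the dependency so that both are aligned. The opposed weight is at most $1/5$, so Lemma 3 applies.

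Otherwise the points of $I\setminus\{v_0\}$ are light and have total weight at least $1/11$. Orient $a$ so that at least half of this weight is aligned with $c$. Since $c(x)=c(x')$, these two points together contribute at least $-\tau$ to the inner product of $a$ and $c$. Lemma 5 applies with $q=1/22$.

**Case 3: configuration (b) occurs, at points $x^1,\dots,x^L$.** Normalizing $\sum_i\lambda_i\Delta_{x^i}$ gives a dependency on $(I\setminus P)\cup\{x^1,\dots,x^L\}$. Before normalization, its $1$-norm lies between $L/2$ and $3L/\tau$. Each $x^i$ therefore has weight between $\tau/(6L)$ and $3/L\le\tau$.

Choose $c$ separating $x^1$ and $x^3$, and orient $a$ to have nonnegative inner product with $c$. The two points lie on the same side, so one of them is aligned. Lemma 5 applies with $q=\tau/(6L)$.

This proves the lower bound with $M_\phi=M+1$. The upper bound was shown in Section III-B. ∎

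### B. Proof of Theorem 1, Part 3

This part follows from the argument of Kalai et al. (2008) and standard duality. After rescaling and subtracting a constant, we may assume that $\phi\ge0$ and $\phi(u)=1-u$ on $[-1,1]$. Let $M_\phi\ge1$ be a Lipschitz constant for $\phi$ on $[-2,2]$, and take $\epsilon_\phi=1$.

A uniform threshold in $[-1,1]$ misclassifies an example of margin $u$ with probability at most $\phi(u)/2$. Hence $\mathcal T_D(g)\le R_D(g)/2$ for every $g$. If $\|p-c\|_\infty\le\epsilon/M_\phi$, then $R_D(p)\le2\mathcal L_D(c)+\epsilon$. Adding the constants to an approximating space therefore gives the upper bound.

Conversely, suppose some $c\in\mathcal C$ has uniform distance $\delta>2\epsilon$ from $V$. By duality there is $a\perp V$ with $\|a\|_1=1$ and $\sum_xa_xc(x)=\delta$. Give $x$ probability $|a_x|$ and label $\mathrm{sign}[a_x]$. By Lemma 1, $g=0$ is a minimizer. Its thresholds have error $1/2$, whereas $c$ has error $(1-\delta)/2$. So $V$ is not $\epsilon$-sufficient. ∎

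## Conclusion

A single least-squares fit is a distribution-free agnostic learner only when it has as many features as a lookup table for the class. Among calibrated convex losses, only those of hinge type can save more than a constant factor. Features that approximate the class still guarantee $\frac54\mathrm{opt}+\epsilon$, and that constant is sharp.

Two settings lie outside our lower bounds. The first is selection by 0-1 loss among many fits that need not match linear regression in square loss, as in the junta analysis of Heidari and Szpankowski. The second is features that depend on the input distribution, which are known to help in agnostic learning (Diakonikolas et al., 2025). We do not characterize least squares in either setting.

## Appendix A. Proof of Lemma 4

The weights form a dual polynomial on a sparse set of nodes, in the manner of Špalek (2008) and Bun and Thaler (2015). The random selection of coordinates is the pattern matrix method of Sherstov (2011).

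Define
$$G(t)=\prod_{i=1}^r\Big(1-\frac{t^2}{(2i-1)^2M^2}\Big),\qquad Q(t)=t(t^2-1)G(t),$$
and let $\psi_j=2/Q'(j)$ at each of the $2r+3$ roots of $Q$. By Lagrange interpolation,
$$\sum_j\psi_jP(j)=0\quad\text{whenever }\deg P\le2r+1.\tag{6}$$

The infinite product extending $G$ is $\cos(\pi t/(2M))$. At each root of $Q$, the omitted factors lie in $(0,1]$. Hence $\psi_0=-2$ and
$$1\le\psi_{\pm1}=1/G(1)\le1/\cos(\pi/(2M))\le1+2/M^2.$$
For the same reason, $|G'(j)|\ge\pi/(2M)$ at every outer level. This gives $|\psi_j|\le2M/|j|^3$, and so
$$\sum_{j\text{ outer}}|j\psi_j|\le\frac4M\sum_{i\ge1}\frac1{(2i-1)^2}\le\frac5M.$$
In particular, $\sum_j|\psi_j|\le5$.

Expand $h=\sum_A\hat h(A)\chi_A$ in the uniform Fourier basis. If $A$ contains an unselected coordinate other than $1$, then $\nu(\chi_A)=0$. Otherwise $A$ is $\pi(J)$ or $\{1\}\cup\pi(J)$ for some $J\subseteq[m]$. In that case $\nu(\chi_A)$ equals $\prod_{i\in J}\omega_i$ times a number of magnitude at most $5$ that does not depend on $\omega$.

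By symmetrization (Minsky and Papert, 1969), $\mathbb E[\prod_{i\in J}z_i\mid\Sigma]$ is a polynomial in $\Sigma$ of degree at most $|J|$. On level $j$ we have $\Sigma=x_1(j+1)$. So (6) shows that $\nu(\chi_A)=0$ when $|J|\le2r$. Averaging over $\omega$ gives
$$\mathbb E_\omega\nu(h)^2\le50\sum_{|J|>2r}\Big(\hat h(\pi(J))^2+\hat h(\{1\}\cup\pi(J))^2\Big).$$
Each fixed set $A$ occurs in this sum with probability at most $4^{-r}$ over $\pi$. Parseval's identity completes the proof. ∎

## Appendix B. Proof of Lemma 6

Assume that (a) does not occur. Round every entry toward zero to a multiple of $\sigma/2$. At most two members have the same rounding. Each rounding has at most $k=\lceil2/(\tau\sigma)\rceil$ nonzero entries, and at most $(4/\sigma)^k$ roundings have a given support.

Form a graph on the $N$ coordinates by joining two coordinates if they lie in a common support. Every support is then a clique. Let $\Gamma$ be a large integer, to be fixed below.

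Suppose every nonempty subgraph has a vertex of degree at most $\Gamma$. Deleting such vertices one at a time shows that there are at most $N2^\Gamma+1$ cliques. The family then has at most $MN$ members for $M=2^{\Gamma+2}(4/\sigma)^k$, a contradiction. Hence some subgraph on $N'\ge1$ vertices has at least $\Gamma N'/2$ edges.

For each of its edges, fix an orientation $(v,v')$ and a member $\alpha$ with $|\alpha_v|,|\alpha_{v'}|\ge\sigma/2$. Call this member the *witness* of the edge. Let $\xi\in(0,\sigma/2)$ be a small number depending only on $\sigma$ and $L$. Each witness has at most $q=1/(\tau\xi)$ coordinates of magnitude at least $\xi$, which we call *significant*.

Independently place each coordinate in a set $U$ with probability $1/(4q)$, in a disjoint set $U'$ with the same probability, and otherwise in neither. Keep the edge $(v,v')$ if $v\in U$, $v'\in U'$, and its witness has no other significant coordinate in $U\cup U'$. Each edge is kept with probability at least $1/(32q^2)$. Fix an outcome that keeps at least this fraction of the edges.

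Cover $[-1,1]$ by at most $3/\xi$ intervals of length $\xi$. Classify the kept edges by the pair of intervals containing $(\alpha_v,\alpha_{v'})$. If $\Gamma\ge64q^2(3/\xi)^2L$, some class has at least $LN'$ edges. That class contains a subgraph of minimum degree at least $L$, and hence a path $v_0,\dots,v_L$.

Let $\alpha^i$ be the witness of the edge between $v_{i-1}$ and $v_i$. These witnesses are distinct, since each has only two significant coordinates in $U\cup U'$. Put $P=\{v_1,\dots,v_{L-1}\}$.

At coordinate $v_j\in P$, the entries of $\alpha^j$ and $\alpha^{j+1}$ have magnitude at least $\sigma/2$ and differ by at most $\xi$. The other witnesses of the path have magnitude below $\xi$ there. Divide row $j$ of the matrix $(\alpha^i_{v_j})_{j,i}$ by $\alpha^j_{v_j}$. The result is within $2\xi/\sigma$, entry by entry, of the matrix of the system
$$\lambda_j+\lambda_{j+1}=0\qquad(1\le j<L).$$
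That matrix has full row rank, and its kernel is spanned by $((-1)^i)_{i=1}^L$. By continuity, (b) holds once $\xi$ is small enough in terms of $\sigma$ and $L$. ∎
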